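# Forward Learning Beyond Its Taylor Expansion: Separating PEPITA from Adaptive Feedback Alignment on Two-Tone Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward-only rule PEPITA is currently understood through its first-order expansion in the feedback, Adaptive Feedback Alignment (AFA). We show that this approximation cannot hold for all teachers, and that no fixed higher order repairs it. For each odd $q\ge3$ we construct a two-unit teacher on $D$-dimensional Gaussian inputs. With small feedback and a layer-wise schedule, PEPITA trains a three-layer leaky-ReLU network to vanishing error in polynomially many steps. Online AFA on the same schedule never does appreciably better than the zero predictor, at any inverse-polynomial learning rate. When the updates are expectations corrupted by inverse-polynomial noise, PEPITA still succeeds. In that setting, every rule of degree at most $q$ in the error, with polynomially bounded coefficients, needs $\exp(\Omega(D))$ steps on any architecture. This class includes square-loss backpropagation with polynomially bounded weights. Finally, with no schedule, two-layer PEPITA attains constant overlap with the $q=1$ teacher in $O(D\log D)$ steps.

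## 1 Introduction

A learning rule must decide how each synapse should respond to an error made at the output. Backpropagation (BP) does so with a backward pass, which is hard to realize in neural tissue or analog hardware. Forward-only rules use a second forward pass instead (Dellaferrera & Kreiman, 2022; Hinton, 2022). In PEPITA, this pass receives the input $x-Fe$, where $e$ is the output error and $F$ is a fixed feedback matrix.

Srinivasan et al. (2024) gave a theory of this rule. Since $\|Fe\|\ll\|x\|$, they expand the update to first order and obtain AFA, a form of feedback alignment (FA) with feedback weights $W_1F$. They derive the learning curves of AFA in a teacher-student model and find that these match simulations of PEPITA. If the correspondence held for all teachers, it would reduce the theory of PEPITA to that of FA.

We construct teachers on which it fails, although $\|Fe\|/\|x\|$ is of order $D^{-1/2}$. The exact rule turns out to be the stronger one. Our contributions are as follows.

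*(i)* We show that, on these teachers, a term dropped by AFA amplifies $W_1F$ exponentially. As a result, unmodified two-layer PEPITA attains constant overlap with a high-frequency teacher in $O(D\log D)$ steps (Sec. 3).

*(ii)* We prove that PEPITA with a layer-wise schedule reaches vanishing generalization error in a three-layer network (Sec. 4).

*(iii)* We prove that AFA on the same schedule loses its feedback and never learns, for learning rates that are not extremely small (Sec. 5.1).

*(iv)* For noisy expected updates, we prove an exponential lower bound for every polynomially bounded rule of a given degree in the error. PEPITA's guarantee holds in the same model (Sec. 5.2).

**Table 1:** Results at frequency $\omega=\sqrt D$. The first two rows allow any batch size, with no noise or with small inverse-polynomial noise.

| Rule | Setting | Outcome |
|---|---|---|
| PEPITA | two layers trained jointly, $q=1$ | constant overlap in $O(D\log D)$ steps |
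| PEPITA | three layers, layer-wise, $q\ge3$ | error $D^{-1/2}$ in $\mathrm{poly}(D)$ steps |
| AFA | same schedule, online, no added noise | no learning at any time |
| BP, FA, AFA, any rule of degree $\le q$ | noisy expected updates of polynomial size | no learning in $\mathrm e^{D/9}$ steps |

## 2 Background and relevant work

### 2.1 Bio-inspired learning algorithms

FA and direct FA send the error through random matrices (Lillicrap et al., 2016; Nøkland, 2016), and weight mirroring adapts these matrices (Akrout et al., 2019). Refinetti et al. (2021) describe the teacher-student dynamics of direct FA. Dellaferrera & Kreiman (2022) analyze alignment for PEPITA in linear networks and report that its first-layer weights grow during training. Existing theoretical comparisons, such as Garg & Vempala (2022) for FA and Wu et al. (2026) for Forward-Forward, explain why a local rule falls behind BP. We know of no earlier separation of PEPITA from AFA, nor of a task on which PEPITA provably outperforms BP.

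### 2.2 Theoretical analyses

The cost of online gradient descent on a single-index teacher is governed by its information exponent (Ben Arous et al., 2021). Oscillating teachers are exponentially hard for inexact gradients (Song et al., 2017; Shamir, 2018). Barzilai & Shamir (2026) prove such a bound without added noise, for $\exp(D^{1/3})$ steps of two-layer correlation-loss training. Our Theorem 3 also tracks the first-layer row space by martingales, but it uses the multiplicative structure of AFA to cover infinite time. Theorem 4 applies the comparison method of Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022).

It is known that nonlinear functions of the label can bypass the information exponent (Damian et al., 2024). They arise from reusing batches (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024) and from changing the loss or the gradient (Joshi et al., 2024; Chen et al., 2025). We borrow this principle.

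The closest work is Tsiolis et al. (2025). They study spherical updates that are polynomial in the label, and show that a small coefficient on the informative term raises the sample complexity by its inverse square. In PEPITA that coefficient starts at relative size $D^{-q/2}$, so their analysis would suggest a cost near $D^{q+1}$. The new phenomenon here is that the rule enlarges the coefficient by itself. The exponent of $D$ in our bounds does not depend on $q$.

### 2.3 The PEPITA learning rule

We consider a scalar output $\hat y$, with error $e=\hat y-y$ and generalization error $\epsilon_g=\frac12\mathbb E[e^2]$. Let $h_\ell$ and $h_\ell^{err}$ be the activities produced by the inputs $h_0=x$ and $h_0^{err}=x-Fe$. PEPITA prescribes
$$\Delta W_\ell=(h_\ell-h_\ell^{err})(h_{\ell-1}^{err})^\top\quad(\ell<L),\qquad \Delta W_L=e\,(h_{L-1}^{err})^\top. \tag{1}$$
AFA replaces the first-layer update by
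$$\Delta W_1=[(W_1Fe)\odot\sigma'(W_1x)]\,x^\top. \tag{2}$$
Each step uses $B$ fresh examples:
$$W_\ell\leftarrow W_\ell-\eta_\ell\Big(\frac1B\sum_{i=1}^B\Delta W_\ell(x_i,y_i)+\nu Z_\ell\Big), \tag{3}$$
where $Z_\ell$ has fresh standard Gaussian entries. Ordinary online learning is the case $B=1$, $\nu=0$. We write $B=\infty$ for the expected update.

## 3 Theoretical analysis of PEPITA beyond first order

### 3.1 The two-tone teacher

Let $x\sim\mathcal N(0,I_D)$, let $u$ be a uniformly random unit vector, and put $z=u\cdot x$. For odd $q$ and $\log D\le\omega\le\sqrt D$, the label is
$$y=g(z)=\cos(\omega z)+\sin\big((q\omega+1)z\big). \tag{4}$$
Apart from constants, the powers $y,\dots,y^q$ contain only high frequencies. The slow beat $\sin z$ first appears in $y^{q+1}$ (Appendix A). The zero predictor has error $\epsilon_0=\frac12\mathbb E[y^2]=\frac12+o(1)$.

The student's activation is $\sigma(t)=\max(t,\lambda t)=\mu t+\beta|t|$, where $0\le\lambda<1$, $\mu=\frac{1+\lambda}2$ and $\beta=\frac{1-\lambda}2$. Its first layer has $K$ rows $w_k$, drawn independently from $\mathcal N(0,I_D/D)$. Its output weights start at zero.

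The feedback is $F=\kappa n$, with $n$ a unit vector independent of $u$ and of the initial weights. For uniform $n$, the entries of $F$ have standard deviation $\kappa/\sqrt D$, as in Srinivasan et al. (2024).

The numbers $q,\lambda,\kappa,K$ are fixed, and all statements are for large $D$. For a row $w$ we write
$$\alpha=n\cdot w,\qquad f=F\cdot w=\kappa\alpha,\qquad m=u\cdot w,\qquad \hat w=w/|w|.$$
We also set $P=I-nn^\top$.

### 3.2 Amplification of the adaptive feedback

Suppose that the output is zero. An online PEPITA step then changes the adaptive feedback exactly by
$$f\leftarrow f\,\big(1+\eta S\,y\,F\cdot x+\eta S\kappa^2y^2\big), \tag{5}$$
where $S\in[\lambda,1]$ is a secant slope of $\sigma$. The last term comes from the modulation of the presynaptic activity, and AFA omits it.

On our teachers the middle term has almost zero mean, so the omitted term sets the drift. It raises $f$ from order $D^{-1/2}$ to order one in $O(\eta^{-1}\log D)$ steps. From then on, the $y^{q+1}$ term of the mean update has constant size and tilts the row toward $u$.

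**Proposition 1.** *Let $q\ge3$, $\kappa\le\kappa_0(q,\lambda)$ and $|n\cdot u|\le\kappa/2$. There are two vectors*
$$w_\pm=\pm n+t_\pm Pu,\qquad t_\pm=(c_*/\mu)\,\kappa^{q-1}+O(\kappa^q),\qquad c_*=c_*(q,\lambda)\neq0,$$
*with the following property. Let $\mathrm e^{-D}\le\gamma\le1$, $\eta_1=\gamma/D$ and $\nu\le\kappa\gamma^2/\sqrt D$, and let $B$ be arbitrary. Run PEPITA with the output held at zero for*
$$N_1=\big\lceil 8(\mu\kappa^2\eta_1)^{-1}\log(D/\gamma)\big\rceil$$
*steps. Then each row satisfies $\mathbb E|\hat w(N_1)-\hat w_\varsigma|^2\le C\gamma$, where $\varsigma$ is the initial sign of $\alpha$ and $C=C(q,\lambda)$.*

The proof is in Appendices B and C. Neither attractor is close to $u$. However, both tilt the same way, so their span contains $u$ exactly.

### 3.3 Online learning with both layers trained together

The effect does not require a frozen output.

**Theorem 1.** *Let $q=1$ and $0<\kappa\le1$. Train $\hat y=W_2\sigma(W_1x)$ by (1) and (3), with $\eta_1=\eta_2=1/D$, any $B$ and any $\nu\le D^{-2}$. There are $c,C>0$, depending only on $K,\lambda,\kappa$, such that with probability $1-o(1)$,*
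$$\max_{t\le CD\log D}\ \max_k\ |u\cdot\hat w_k(t)|\ge c .$$

This includes ReLU students and ordinary online learning. The proof is in Appendix D.

## 4 Reaching vanishing error with a deeper network

### 4.1 Methods

To combine the two attractors we add a hidden layer:
$$h_1=\sigma(W_1x),\qquad h_2=\sigma(W_2h_1+b)\in\mathbb R^H,\qquad \hat y=W_3h_2 .$$
The entries of $W_2$ are $\mathcal N(0,1/K)$ and those of $b$ are $\mathcal N(0,1)$. They are independent and are never trained. We use a layer-wise schedule, as is common in feature-learning theory (Damian et al., 2022; Lee et al., 2024):

1. Train $W_1$ by PEPITA while $W_3=0$, then rescale its rows once to unit length.
2. Set $F=0$ and continue with (1), which now trains only $W_3$.

### 4.2 Results

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $q\ge3$, $0<\lambda<1$ and $0<\kappa\le\kappa_0(q,\lambda)$. One can choose a width $H\le\omega^{C_0}$, learning rates, and stage lengths totalling at most $\omega^{C_0}D$ steps, all independently of $u$, such that for every $B$ and every $\nu\le D^{-C_0}$,*
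$$\Pr(\epsilon_g\le1/\omega)\ge1-2\mathrm e^{-K/8}-o(1).$$

The proof is in Appendix E. For $\omega=\log D$ and $B=1$, the number of examples is $D\,\mathrm{polylog}\,D$.

## 5 On the gap between PEPITA and its expansions

### 5.1 AFA on the same schedule

Without the last term of (5), $f$ is nearly a martingale with multiplicative increments. Its logarithm drifts downward, and AFA switches itself off.

**Theorem 3.** *Let $0<\lambda<1$, $0<\kappa\le\kappa_0(\lambda)$, $\nu=0$ and $B\mathrm e^{-\omega^2/8}\le\eta_1\le1$. Train $W_1$ by (2) with the output held at zero. With probability $1-o(1)$, we have $W_1(t)F\to0$ as $t\to\infty$, and for all $t\ge0$ every predictor that is a function of $W_1(t)x$ has*
$$\epsilon_g\ge\epsilon_0-\mathrm e^{-\omega^2/2}.$$

The proof is in Appendix F. For $B=1$, the theorem covers every inverse-polynomial learning rate, including the one used in Theorem 2.

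### 5.2 Higher orders and backpropagation

We say that a rule has *degree $q$ and scale $G$* if its update vector, with all layers concatenated, has the form
$$\Delta(x,y)=\sum_{j=0}^qy^j\Delta_j(x),\qquad \mathbb E|\Delta_j(x)|^2\le G^2 .$$
The rule sees the data only through the noisy averages in (3). Its weights and the functions $\Delta_j$ may depend arbitrarily on earlier averages, and on internal randomness independent of $u$ and the data. This allows any architecture, schedule, momentum, normalization or weight mirroring.

Square-loss BP, FA, direct FA and AFA have degree one. Any expansion of (1) truncated at order $q$ in $e$ has degree $q$. For the four named rules, $G$ is polynomial in networks of fixed depth and polynomial width with Lipschitz activations, as long as the forward and feedback weights are polynomially bounded.

**Theorem 4.** *Run a rule of degree $q$ and scale $G$ for $N$ steps on the teacher (4), with $\nu>0$. Put*
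$$\delta_N=C_q\,\frac G\nu\sqrt{N\big(B^{-1}+\mathrm e^{-\omega^2/8}\big)},$$
*where $C_q$ depends only on $q$. For every $\varepsilon>0$, the final predictor satisfies*
$$\Pr(\epsilon_g\le\epsilon_0-\varepsilon)\le\delta_N+4\mathrm e^{-\omega^2/8}/\varepsilon .$$
*The probability that any of $K$ weight vectors attains $|u\cdot\hat w|\ge c$ during the run is at most $\delta_N+2K(N+1)\mathrm e^{-c^2D/2}$.*

The proof is in Appendix G. Combining Theorems 2 and 4 gives a separation within a single training model.

**Corollary 5.** *Under the assumptions of Theorem 2, take $\omega=\sqrt D$, $B=\infty$ and $\nu=D^{-C_0}$. PEPITA reaches error $D^{-1/2}$ in polynomially many steps, with the probability stated there. Every rule of degree $q$ and polynomial scale that runs for at most $\mathrm e^{D/9}$ steps has error at least $\frac12-o(1)$, with probability $1-o(1)$.*

In the same way, Theorems 1 and 4 give an exponential separation for attaining constant overlap in jointly trained two-layer networks.

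## 6 Discussion

The condition $\|Fe\|\ll\|x\|$ compares the modulation with the whole input. A neuron instead compares $w\cdot Fe$ with $w\cdot x$, and learning can turn $w$ toward $F$. The expansion parameter is therefore a dynamical variable. On our teachers it grows under PEPITA and decays under AFA, so the equations for AFA cannot describe PEPITA for all teachers over polynomial training times.

This is consistent with the experiments of Srinivasan et al. (2024). Their regression teachers are already visible at first order. In classification, every function of a one-hot label is linear in that label, so the advantage from higher powers of the label does not arise.

## 7 Limitations and future work

The teachers are constructed for the purpose, and the constants are not practical. We prove vanishing error only for a layer-wise schedule with a fixed middle layer and a leaky activation. For joint training we prove only a small constant overlap.

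Theorem 4 needs added noise, and it is exponential only for expected updates or exponentially large batches. Some such restriction is unavoidable for arbitrary architectures, because precise small-batch gradients can simulate general learning algorithms (Abbe et al., 2021). The theorem does not cover BP with non-polynomial losses. We leave open whether PEPITA-Hebbian and Forward-Forward share the advantage.

## References

- Abbe, Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- Abbe, Kamath, Malach, Sandon, Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- Abbe, Sandon. On the universality of deep learning. NeurIPS, 2020.
- Akrout, Wilson, Humphreys, Lillicrap, Tweed. Deep learning without weight transport. NeurIPS, 2019.
- Arnaboldi, Dandi, Krzakala, Pesce, Stephan. Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. Preprint, 2024.
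- Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- Barzilai, Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- Ben Arous, Gheissari, Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- Chen, Wu, Lu, Yang, Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. ICLR, 2025.
- Damian, Lee, Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- Damian, Pillaud-Vivien, Lee, Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
- Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.
- Dellaferrera, Kreiman. Error-driven input modulation: solving the credit assignment problem without a backward pass. ICML, 2022.
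- Garg, Vempala. How and when random feedback works: a case study of low-rank matrix factorization. AISTATS, 2022.
- Hinton. The Forward-Forward algorithm: some preliminary investigations. Preprint, 2022.
- Joshi, Misiakiewicz, Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
- Lee, Oko, Suzuki, Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
- Lillicrap, Cownden, Tweed, Akerman. Random synaptic feedback weights support error backpropagation for deep learning. Nature Communications, 2016.
- Nøkland. Direct feedback alignment provides learning in deep neural networks. NeurIPS, 2016.
- Refinetti, d'Ascoli, Ohana, Goldt. Align, then memorise: the dynamics of learning with feedback alignment. ICML, 2021.
- Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
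- Song, Vempala, Wilmes, Xie. On the complexity of learning neural networks. NeurIPS, 2017.
- Srinivasan, Mignacco, Sorbaro, Refinetti, Cooper, Kreiman, Dellaferrera. Forward learning with top-down feedback: empirical and analytical characterization. ICLR, 2024. arXiv:2302.05440.
- Tsiolis, Mousavi-Hosseini, Erdogdu. From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020, 2025.
- Wu, Liu, Chen. The price of locality: why Forward-Forward underperforms backpropagation? arXiv:2609.33240, 2026.

## Appendix A: Spectrum of the teacher

**Lemma A.** *For $1\le j\le q+1$,*
$$y^j=M_j+\mathbf 1_{\{j=q+1\}}\,(q+1)2^{-q}\sin z+\sum_\Omega c_{j,\Omega}\,\mathrm e^{i\Omega z},$$
*where every $|\Omega|\ge\omega/2$ and $\sum_\Omega|c_{j,\Omega}|\le2^j$. The constants $M_j$ vanish for odd $j$, and $M_2=1$.*

*Proof.* The label is a sum of four exponentials with coefficients of modulus $\frac12$. A product of $j$ of them has frequency $(k+lq)\omega+l$, where $|k|+|l|\le j$ and $k+l\equiv j \pmod 2$.

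If $k+lq\ne0$, this frequency has modulus at least $\omega-q-1\ge\omega/2$. Otherwise $(q+1)|l|\le j$. Then either $k=l=0$ and $j$ is even, or $j=q+1$ and $(k,l)=\pm(-q,1)$. The latter terms sum to $(q+1)2^{-q}\sin z$. Finally, $M_2=\frac12+\frac12$. ∎

Let $\varphi$ be the standard Gaussian density, and let $\bar\sigma=\sigma*\varphi$. Then $\bar\sigma'-\mu$ is odd and $\bar\sigma''=2\beta\varphi$.

For fixed $k\ge0$ and $j\ge1$, the total variation of $z^k\bar\sigma^{(j)}(\theta z)\varphi(z)$ is bounded uniformly in $\theta\in\mathbb R$. Integration by parts therefore gives
$$\big|\mathbb E[z^k\bar\sigma^{(j)}(\theta z)\mathrm e^{i\Omega z}]\big|\le C/|\Omega|. \tag{6}$$

For an orthogonal projection $\Pi$, Gaussian conditioning gives
$$\big|\mathbb E[\mathrm e^{i\Omega z}\mid\Pi x]\big|=\mathrm e^{-\Omega^2(1-|\Pi u|^2)/2},\qquad \mathbb E[x\,\mathrm e^{i\Omega z}\mid\Pi x]=\big(\Pi x+i\Omega(u-\Pi u)\big)\,\mathbb E[\mathrm e^{i\Omega z}\mid\Pi x].$$
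Hence, with $\iota=\mathrm e^{-\omega^2/4}$,
$$|\mathbb E[y\mid\Pi x]|\le\iota\ \text{ if }|\Pi u|\le\tfrac12,\qquad |\mathbb E[y\,\sigma'(w\cdot x)\,x]|\le\iota\ \text{ if }|u\cdot\hat w|\le\tfrac12. \tag{7}$$
We also use $|y|\le2$ and $\mathbb E[z\sin z]=\mathrm e^{-1/2}$.

## Appendix B: The mean update and its attractors

In Appendices B and C, the assumptions of Proposition 1 hold and constants depend only on $q,\lambda$. We take $D$ large enough that $1/\omega\le\kappa^{q+1}$.

When $\hat y=0$, the mean increment of a row is $\eta_1U(w)$, where
$$U(w)=\mathbb E\big[(\sigma(w\cdot x+fy)-\sigma(w\cdot x))(x+Fy)\big].$$
This map is positively homogeneous. Put $R(w)=U(w)-\mu fF$.

**Lemma B.1.** *We have $R(w)\in\mathrm{span}(w,u,n)$. Moreover:*

*(a) $|R(w)|\le C\kappa^3|\alpha|$ for all $w$.*

*(b) On each of the two sets $\{\pm n+v: v\perp n,\ |v|\le1\}$, the size and the Lipschitz constant of $R$ are at most $C\kappa^{q+1}$.*

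*(c) If $v\perp n$ and $|v|\le\kappa$, then $PR(\pm n+v)=c_*\kappa^{q+1}Pu+O(\kappa^{q+2})$, where*
$$c_*=\frac{2\beta\,\varphi^{(q-1)}(0)}{\sqrt{\mathrm e}\;2^q\,q!}\ne0 .$$

*Proof.* Write $w=mu+w'$ with $w'\perp u$, and set $\tau=|w'|$, $\theta=m/\tau$ and $s=f/\tau$. We assume $\tau>0$, since the other case follows by continuity. Conditioning on $z$ and applying Stein's identity along $w'$ gives
$$U=\tau I_1u+\tau I_2F+I_3w',$$
where
$$\begin{aligned}
I_1&=\mathbb E\big[z\,(\bar\sigma(\theta z+sy)-\bar\sigma(\theta z))\big],\\
I_2&=\mathbb E\big[y\,(\bar\sigma(\theta z+sy)-\bar\sigma(\theta z))\big],\\
I_3&=\mathbb E\big[\bar\sigma'(\theta z+sy)-\bar\sigma'(\theta z)\big].
\end{aligned} \tag{8}$$
Thus $R=\tau R_1u+\tau R_2n+R_3w'$, with $R_1=I_1$, $R_2=\kappa(I_2-\mu s)$ and $R_3=I_3$.

The $j$-th derivatives of $I_1,I_2,I_3$ in $s$, at $s=0$, are
$$\mathbb E[z\bar\sigma^{(j)}(\theta z)y^j],\qquad \mathbb E[\bar\sigma^{(j)}(\theta z)y^{j+1}],\qquad \mathbb E[\bar\sigma^{(j+1)}(\theta z)y^j].$$
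When the power of $y$ is at most $q$, replace it by its constant term from Lemma A. By (6), this changes the expression and its $\theta$-derivative by $O(1/\omega)$. After the replacement, each expression vanishes for all $\theta$, because either the constant is zero or the integrand is odd. The only exception is the first derivative of $I_2$, which becomes $\mu$.

The higher derivatives in $s$, and their $\theta$-derivatives, are uniformly bounded. Taylor's theorem therefore gives, for all $\theta$ and $|s|\le2\kappa$,
$$|\partial_sR_i|\le C\kappa^q,\qquad |R_i|+|\partial_\theta R_i|\le C\kappa^q|s|. \tag{9}$$
For $R_2$ the expansion stops one order earlier, and its prefactor $\kappa$ compensates.

(a) Suppose first that $|\alpha|\ge\kappa|w|$. Since $|\alpha|\le\kappa|w|/2+\tau$, we get $\tau\ge|\alpha|/2$ and $|s|\le2\kappa$. Then (9) gives $|R|\le C\kappa^{q+1}|\alpha|$.

Otherwise, rescale so that $|w|=1$. Then $|f|\le\kappa^2$, and
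$$\sigma(w\cdot x+fy)-\sigma(w\cdot x)=fy\,\sigma'(w\cdot x)+r,\qquad |r|\le2|f|\,\mathbf 1_{\{|w\cdot x|\le2|f|\}}.$$
The term $r$ contributes $O(f^2)$ to $U$ along every unit direction. The case $j=1$ above gives $|\mathbb E[y\sigma'x]|=O(1/\omega)$ and $\mathbb E[y^2\sigma']=\mu+O(1/\omega)$. Hence $|R|\le C|f|(|f|+1/\omega)\le C\kappa^3|\alpha|$.

(b) On these sets $\frac12\le\tau\le\sqrt2$ and $|s|\le2\kappa$. Also $|\nabla\tau|+|\nabla\theta|\le C$ and $|\nabla s|\le C\kappa$. The claim follows from (9).

(c) Here $\tau=1+O(\kappa)$, $\theta=O(\kappa)$, $s=\pm\kappa(1+O(\kappa))$ and $|Pw'|=O(\kappa)$. Expanding one order further gives
$$R_1=\frac{s^{q+1}}{(q+1)!}\,\bar\sigma^{(q+1)}(0)\,(q+1)2^{-q}\,\mathbb E[z\sin z]+O(\kappa^{q+2}).$$
Since $q+1$ is even, this equals $c_*\kappa^{q+1}+O(\kappa^{q+2})$ for both signs. Now use $PR=\tau R_1Pu+R_3Pw'$ and (9). The constant $c_*$ is nonzero because even derivatives of $\varphi$ do not vanish at $0$. ∎

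For a sign $\varsigma$ and $v\perp n$, define
$$\Psi(v)=PU(\varsigma n+v)-\big(\varsigma n\cdot U(\varsigma n+v)\big)v .$$

**Lemma B.2.** *There is $v_\varsigma=t_\varsigma Pu$, with $t_\varsigma$ as in Proposition 1, such that for all $v\perp n$,*
$$\Psi(v)\cdot(v-v_\varsigma)\le-\tfrac12\mu\kappa^2|v-v_\varsigma|^2 .$$

*Proof.* We have $\Psi(v)=-\mu\kappa^2v+\Xi(v)$, where $\Xi=PR-(\varsigma n\cdot R)v$. By (b), the map $\Xi/(\mu\kappa^2)$ has size and Lipschitz constant at most $C\kappa^{q-1}\le\kappa$ on the unit ball. It also preserves the line spanned by $Pu$. It therefore has a fixed point $v_\varsigma$ on that line, with $|v_\varsigma|\le\kappa$, and (c) gives the value of $t_\varsigma$.

It remains to show that $|\Xi(v)-\Xi(v_\varsigma)|\le C\kappa^3|v-v_\varsigma|$. For $|v|\le1$ this follows from (b). For $|v|>1$, part (a) bounds the left side by $C\kappa^3(1+|v|)\le C'\kappa^3|v-v_\varsigma|$. ∎

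## Appendix C: Proof of Proposition 1

Put $\eta=\eta_1$. As in the analysis of power iteration, write $w=|\alpha|(\varsigma n+v)$ with $v\perp n$. Write one step as
$$w^+=w+\eta|\alpha|(\varsigma An+\xi),\qquad \xi\perp n,$$
and set $Y=\xi-Av$. When $|\eta A|\le\frac12$,
$$\alpha^+=\alpha(1+\eta A),\qquad v^+=v+\frac{\eta Y}{1+\eta A}.$$

We discard a run if $|\alpha(0)|<\gamma/\sqrt D$, or as soon as $|\eta A|>\frac12$ or $|\alpha|<\gamma^2/\sqrt D$. Until then $\nu\le\kappa|\alpha|$. The postsynaptic factor in (1) is at most $2\kappa|\alpha|$ in absolute value. Together with Lemma B.1(a), this gives, conditionally on the past,
$$\mathbb EY=\Psi(v),\qquad \mathbb EA\ge\tfrac12\mu\kappa^2,\qquad \mathbb EA^2\le C\kappa^2,\qquad \mathbb E|\xi|^2\le C\kappa^2D .$$

**Discarded runs.** The first event has probability at most $\gamma$. The second has probability at most $CN_1\eta^2\kappa^2\le C\gamma$, by Chebyshev's inequality. For the third, we use
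$$\frac{\mathbf 1_{\{|t|\le1/2\}}}{1+t}\le1-t+2t^2\qquad(t\in\mathbb R). \tag{10}$$
It shows that $1/|\alpha|$, set to zero when $|\eta A|>\frac12$, is a nonnegative supermartingale until the run is discarded. By the maximal inequality, it grows by a factor $1/\gamma$ with probability at most $\gamma$.

**Contraction.** Let $V=|v-v_\varsigma|^2$. When $|\eta A|\le\frac12$,
$$V^+\le V+2\eta\,Y\cdot(v-v_\varsigma)+4\eta^2|A||Y|\sqrt V+4\eta^2|Y|^2 .$$
When $|\eta A|>\frac12$, the right side is nonnegative, because its third term dominates its second. We may therefore take expectations over all outcomes. Since $\mathbb E|Y|^2\le C\kappa^2(D+V)$, Lemma B.2 gives
$$\mathbb E[V^+;\text{not discarded}]\le\big(1-\tfrac12\eta\mu\kappa^2\big)V+C\eta^2\kappa^2D .$$
Initially, $\mathbb E[V;\text{not discarded}]\le4D/\gamma^2$. After $N_1$ steps this quantity is at most
$$(\gamma/D)^4\cdot4D/\gamma^2+C\eta D\le C\gamma .$$
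Finally, $|\hat w-\hat w_\varsigma|^2$ is at most $V$ on the runs that are kept, and at most $4$ on the others. ∎

## Appendix D: Proof of Theorem 1

Write $a=W_2^\top$, $\boldsymbol\alpha=W_1n$, $\mathbf m=W_1u$, $Q=W_1W_1^\top$ and $\eta=1/D$. For a small fixed $\delta>0$, consider the region
$$|\boldsymbol\alpha|\le\delta,\qquad |a|^2\le\delta,\qquad \|Q-I\|\le\delta,\qquad |\mathbf m|\le\delta^3 .$$
In this appendix, constants depend on $K,\lambda,\kappa$ but not on $\delta$. With probability $1-o(1)$, all four quantities start at $o(1)$, and $n\cdot u=o(1)$. We show that the process soon leaves the region, and that $|\mathbf m|>\delta^3$ when it does.

**Step 1: drifts inside the region.** Let $z_k=w_k\cdot x$ and $\sigma_k'=\sigma'(z_k)$. Define
$$r_k(e)=\sigma(z_k-f_ke)-\sigma(z_k)+f_ke\,\sigma_k' .$$
Writing $w_k^+=w_k+\eta\xi_k$, we have
$$\mathbb E\xi_k=f_k\mathbb E[y\sigma_k'x]-f_k\mathbb E[\hat y\sigma_k'x]+f_k\mathbb E[e^2\sigma_k']F+\mathbb E[r_k(e)(x-Fe)].$$
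The first expectation has norm at most $\iota$, by (7). The second lies in the row space of $W_1$ and has norm at most $2|a|$. The third equals $\mu+O(\sqrt\delta)$.

For the fourth, let $\bar e=2+|W_1x|$, which bounds both $|e|$ and $|y|$. Let $\mathcal A=\{|z_k|\le|f_k|\bar e\}$. Then
$$|r_k(e)|\le|f_k|\,\bar e\,\mathbf 1_{\mathcal A},\qquad |r_k(e)-r_k(-y)|\le|f_k||a|\,\bar e\,\mathbf 1_{\mathcal A}.$$
Write $x=Z\hat w_k+x'$ with $x'\perp w_k$. On $\mathcal A$ we have $|Z|\le C|f_k|(1+|W_1x'|)$. Integrating over $Z$ first gives
$$\mathbb E[\bar e^2(1+|d\cdot x|)\mathbf 1_{\mathcal A}]\le C|f_k|$$
for every unit vector $d$. So the fourth term has norm $O(f_k^2)$, and replacing $r_k(e)$ by $r_k(-y)$ changes it by $O(\sqrt\delta f_k^2)$. In the notation of (8), Lemma A with $q=1$ gives
$$\mathbb E[r_k(-y)z]=\tau\big(I_1(\theta,s)-s\,\partial_sI_1(\theta,0)\big)=f_k^2\big(\beta\varphi(0)\mathrm e^{-1/2}+O(\delta)\big).$$

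Collecting terms, for small $\delta$ and large $D$,
$$\begin{aligned}
n\cdot\mathbb E\xi_k&=\mu\kappa^2\alpha_k\big(1+O(\sqrt\delta)\big),\\
|w_l\cdot\mathbb E\xi_k|&\le C\sqrt\delta\,|\alpha_k|,\\
u\cdot\mathbb E\xi_k&\ge c\,\alpha_k^2-C\delta^3|\alpha_k|.
\end{aligned} \tag{11}$$
For the output layer, $|h_1^{err}-h_1|\le|\boldsymbol\alpha||e|$ and (7) give
$$-a\cdot\mathbb E[e\,h_1^{err}]\le-\mathbb E[\hat y^2]+C\iota+C\sqrt\delta\,|\boldsymbol\alpha|. \tag{12}$$
Also $\mathbb E(d\cdot\xi_k)^4\le C(|\alpha_k|+\nu)^4$ for unit $d$, and hence $\mathbb E|\xi_k|^4\le CD^2(|\alpha_k|+\nu)^4$. The increments of $a$ have fourth moment $O(\eta^4)$.

**Step 2: the exit is fast.** Let $T$ be the exit time, capped at $N=\lceil C_1D\log D\rceil$. While $|\alpha_1|\ge D^{-2}\ge\nu$, the variable $A=n\cdot\xi_1/\alpha_1$ has $\mathbb EA\ge\mu\kappa^2/2$ and $\mathbb EA^2\le C$.

By (10), the process $(1-c\eta)^{-t}/|\alpha_1(t)|$, set to zero when $|\eta A|>\frac12$, is a supermartingale until it exceeds $D^2$ or $t=T$. It starts below $D$ with probability $1-o(1)$. It is set to zero with probability $O(N\eta^2)=o(1)$. Thus, with probability $1-o(1)$,
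$$|\alpha_1(t)|\ge D^{-2}(1-c\eta)^{-t}\qquad(t\le T).$$
For large $C_1$, this forces an exit by time $N$.

**Step 3: the exit has $|\mathbf m|>\delta^3$.** The increments of $\alpha_k$, $m_k$, $Q_{kl}$, $|a|^2$ and $|\boldsymbol\alpha|^2$ have conditional variance $O(\eta^2)$. By Doob's inequality, their martingale parts are uniformly $o(1)$ up to time $T$, with probability $1-o(1)$. The same holds for $\sum_t\mathrm{sign}(\alpha_k)(\alpha_k^+-\alpha_k)$, which is at most $|\alpha_k(T)|\le\delta+o(1)$. The first line of (11) therefore gives
$$\sum_{t<T}\eta|\boldsymbol\alpha(t)|\le C\delta .$$

The quadratic term $\eta^2\xi_k\cdot\xi_l$ in the increment of $Q_{kl}$ has mean $O(\eta(|\boldsymbol\alpha|^2+\nu^2))$. Summing (11) and (12) now yields
$$\|Q(T)-I\|+|a(T)|^2\le C\delta^{3/2}<\delta .$$
Hence either $|\mathbf m(T)|>\delta^3$ or $|\boldsymbol\alpha(T)|>\delta$.

In the second case, the first line of (11) gives $\delta^2\le C\sum_{t<T}\eta|\boldsymbol\alpha|^2+o(1)$. The third line then gives
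$$\sum_km_k(T)\ge c'\delta^2-C\delta^4-o(1)>\sqrt K\,\delta^3 .$$
So $|\mathbf m(T)|>\delta^3$ in both cases. Since $|w_k(T)|\le2$, some row has $|u\cdot\hat w_k|\ge\delta^3/(2\sqrt K)$. ∎

## Appendix E: Proof of Theorem 2

We first record a random-feature bound of the type introduced by Barron (1993).

**Lemma E.** *Let $\Gamma:\mathbb R^2\to[-2,2]$ be $\omega^2$-Lipschitz, and let $h$ be a random vector with $\mathbb E|h|^2\le2$. Let $(a,b)\in\mathbb R^2\times\mathbb R$ have independent centered Gaussian coordinates with variances in $[\frac14,1]$. There is a function $\psi$ with $|\psi|\le\Lambda=\omega^{C_2}$, for an absolute constant $C_2$, such that*
$$\mathbb E_h\big(\mathbb E_{a,b}[\psi(a,b)\sigma(a\cdot h+b)]-\Gamma(h)\big)^2\le C\omega^{-2}.$$

*Proof.* Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Gamma_1$ be $\Gamma(h)\chi(|h|/\omega)$ mollified at scale $\omega^{-3}$. By Chebyshev's inequality, $\mathbb E(\Gamma_1-\Gamma)^2\le C\omega^{-2}$.

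The derivatives of $\Gamma_1$ up to order six have $L^1$ norm $\omega^{O(1)}$. Hence $|\hat\Gamma_1(\xi)|\le\omega^{O(1)}(1+|\xi|)^{-6}$. Fourier inversion in polar coordinates gives
$$\Gamma_1(h)=\int_0^{2\pi}p_\phi(d_\phi\cdot h)\,\mathrm d\phi,\qquad d_\phi=(\cos\phi,\sin\phi),$$
where the real functions $p_\phi,p_\phi',p_\phi''$ are bounded by some $L_0=\omega^{O(1)}$ with $L_0\ge1$.

Put $\varrho=L_0\omega$, and replace $p_\phi(t)$ by $\tilde p_\phi(t)=p_\phi(t)\chi(t/\varrho)$. This changes the integral only when $|h|>\varrho$, at a mean-square cost of at most $CL_0^2/\varrho^2=C\omega^{-2}$. Since $\sigma''$ is $2\beta$ times the Dirac mass,
$$\tilde p_\phi(t)=\frac1{2\beta}\int\tilde p_\phi''(s)\,\sigma(t-s)\,\mathrm ds .$$

Now substitute $a=rd_\phi$ and $b=-rs$, and average uniformly over $r\in[\frac1{2\varrho},\frac1\varrho]$. The Jacobian is $r^2$, so the approximant equals
$$\int\frac{\varrho\,\tilde p_\phi''(s)}{\beta r^3}\,\sigma(a\cdot h+b)\,\mathrm da\,\mathrm db .$$
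The integration is over a subset of $\{|a|\le1,\ |b|\le2\}$, on which the Gaussian density is bounded below. Dividing the coefficient by that density defines $\psi$. ∎

**The first stage.** Take $\gamma=(\Lambda\omega)^{-2}$ in Proposition 1, and let $H=\lceil\Lambda^2\omega^2\rceil$. Since $\log D\le\omega$, we have $N_1\le\omega^{O(1)}D$. For large $C_0$, the noise condition of the proposition holds.

With probability at least $1-2\mathrm e^{-K/8}-o(1)$, we have $|n\cdot u|\le\kappa/2$, and each initial sign $\varsigma_k$ occurs in at least $K/4$ rows. All expectations below are restricted to this event.

Since $w_++w_-=(t_++t_-)Pu$, we can write $u=c_+\hat w_++c_-\hat w_-$ with $|c_\pm|\le C\kappa^{1-q}$. Put $h=(\sigma(\hat w_+\cdot x),\sigma(\hat w_-\cdot x))$. Then
$$y=\Gamma(h),\qquad \Gamma(h)=g\big(c_+\sigma^{-1}(h_+)+c_-\sigma^{-1}(h_-)\big).$$
Because $\lambda>0$, this function is $O(\omega)$-Lipschitz, so Lemma E applies.

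**A good readout exists.** Let $h_2^0$ be the second-layer activity obtained by replacing each row with its attractor $\hat w_{\varsigma_k}$. Its entries are $\sigma(a_i\cdot h+b_i)$, where $a_i$ sums the $i$-th row of $W_2$ over the two sign classes. Given the signs, the pairs $(a_i,b_i)$ are independent and distributed as in Lemma E.

Put $c_i^*=\psi(a_i,b_i)/H$, so that $|c^*|^2\le\Lambda^2/H\le\omega^{-2}$. Independence gives
$$\mathbb E(c^*\cdot h_2^0-y)^2\le C\omega^{-2}+3\Lambda^2/H .$$
The first stage does not depend on $W_2$. Therefore
$$\mathbb E|h_2-h_2^0|^2\le\frac HK\sum_k\mathbb E|\hat w_k-\hat w_{\varsigma_k}|^2\le CH\gamma .$$
It follows that $\mathbb E\,\epsilon_g(c^*)\le C\omega^{-2}$. We also have $\mathbb E|h_2|^4\le CH^2$. By Markov's inequality, outside an event of probability $o(1)$,
$$\epsilon_g(c^*)\le\omega^{-3/2},\qquad \mathbb E_x|h_2|^4\le H^3 .$$
We now condition on hidden layers with these two properties.

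**The second stage finds it.** Run $N_2=H^{10}$ steps with $\eta_3=1/N_2$. With $F=0$, the vector $c_t=W_3(t)^\top$ follows stochastic gradient descent on the quadratic $\epsilon_g$. The Hessian $\Sigma=\mathbb E[h_2h_2^\top]$ has norm at most $H^{3/2}$.

The mean $\bar c_t=\mathbb Ec_t$ follows gradient descent from zero. The standard bound for smooth convex functions gives
$$\epsilon_g(\bar c_{N_2})\le\epsilon_g(c^*)+\frac{|c^*|^2}{2\eta_3N_2}\le\omega^{-3/2}+\omega^{-2}.$$
Moreover, $|\bar c_t|\le|\mathbb E[yh_2]|\le2H^{3/4}$.

The deviation $d_t=c_t-\bar c_t$ is multiplied at each step by $I-\eta_3\Sigma$. It also receives a centered increment with second moment at most $\eta_3^2(\mathbb E[e^2|h_2|^2]+H\nu^2)$. Hence
$$\mathbb E|d_{t+1}|^2\le(1+4\eta_3^2H^3)\,\mathbb E|d_t|^2+C\eta_3^2H^5,$$
so $\mathbb E|d_{N_2}|^2\le CH^{-5}$. Since $\mathbb Ed_{N_2}=0$,
$$\mathbb E\,\epsilon_g(c_{N_2})=\epsilon_g(\bar c_{N_2})+\tfrac12\mathbb E[d_{N_2}^\top\Sigma\,d_{N_2}]\le C\omega^{-3/2}.$$
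Markov's inequality completes the proof. ∎

## Appendix F: Proof of Theorem 3

Each row evolves as $w^+=w+s\alpha X$, where
$$s=\eta_1\kappa/\sqrt B,\qquad X=B^{-1/2}\sum_{i=1}^By_i\,\sigma'(w\cdot x_i)\,x_i .$$
Suppose that $|u\cdot\hat w|\le\frac12$. By (7) and the lower bound on $\eta_1$, we have $|\mathbb EX|\le\sqrt B\,\iota=o(s)$. For unit $d$ we have $\mathbb E(d\cdot X)^4\le C$. Lemma A gives $\mathbb E[y^2(n\cdot x)^2]=1+o(1)$, and $\sigma'\ge\lambda$, so $\mathbb E(n\cdot X)^2\ge\lambda^2/2$.

For all real $t$,
$$\sqrt{|1+t|}\le1+t/2-t^2/8+C|t|^3 .$$
Since $s\le\kappa_0$ is small, it follows that
$$\mathbb E\sqrt{|\alpha^+|}\le(1-cs^2)\sqrt{|\alpha|}. \tag{13}$$

With probability $1-o(1)$, all entries of $W_1(0)u$ and of $W_1(0)W_1(0)^\top-I$ are at most $D^{-1/4}$ in absolute value. We work on this event. Let $T$ be the first time at which, for some $k$, one of the following occurs:

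1. $|\alpha_k(t)|>D^{-1/3}(1-cs^2)^{2t}$;
2. $|d\cdot(w_k(t)-w_k(0))|>D^{-1/4}$ for some $d\in\{u,w_1(0),\dots,w_K(0)\}$.

Before $T$ we have $|w_k|\ge\frac12$ and $|u\cdot w_k|\le2D^{-1/4}$, so (13) applies. By the maximal inequality for $(1-cs^2)^{-t}\sqrt{|\alpha_k(t)|}$, the first event stops the process with probability at most
$$KD^{1/6}\,\mathbb E\sqrt{|\alpha_k(0)|}\le KD^{-1/12}.$$

For the second event, the total drift of $d\cdot w_k$ is at most $C\sum_{t<T}s^2|\alpha_k|\le CD^{-1/3}$. Its total conditional variance is at most $C\sum_{t<T}s^2\alpha_k^2\le CD^{-2/3}$. Doob's inequality bounds the probability of this event by $CD^{-1/6}$.

Thus $T=\infty$ with probability $1-o(1)$, and in that case $W_1F\to0$. Moreover, at all times,
$$W_1(t)W_1(0)^\top=I+O(D^{-1/4}),\qquad |W_1(t)u|=O(D^{-1/4}).$$
Since $\|W_1(0)\|\le2$, the smallest singular value of $W_1(t)$ is at least $\frac14$. The projection $\Pi_t$ onto its row space therefore satisfies $|\Pi_tu|=O(D^{-1/4})$. By (7), every function of $W_1(t)x$ has error at least
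$$\epsilon_0-\tfrac12\mathbb E\big[\mathbb E[y\mid\Pi_tx]^2\big]\ge\epsilon_0-\tfrac12\iota^2. \qquad∎$$

## Appendix G: Proof of Theorem 4

We use the spherical cap bound $\Pr(u\cdot d\ge c)\le\mathrm e^{-c^2D/2}$, valid for any fixed unit vector $d$.

For $|\Omega|\ge\omega/2$, let $\mathcal T$ map a function $\psi(x)$ to the function $u\mapsto\mathbb E_x[\psi(x)\mathrm e^{i\Omega u\cdot x}]$. The operator $\mathcal T\mathcal T^*$ has the nonnegative symmetric kernel $\exp(-\Omega^2(1-u\cdot u'))$. Its row integrals are at most $\mathrm e^{-\Omega^2/2}+\mathrm e^{-D/8}$. Since $\omega^2\le D$, Schur's test gives
$$\mathbb E_u\big|\mathbb E_x[\psi(x)\mathrm e^{i\Omega z}]\big|^2\le2\mathrm e^{-\omega^2/8}\,\mathbb E|\psi|^2. \tag{14}$$
This extends to vector-valued $\psi$ by summing over coordinates.

Let $\mathcal P_u$ be the joint law of the rule's internal randomness and its $N$ noisy averages. Let $\mathcal P_0$ be the corresponding law when each batch average is replaced by
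$$\bar\Delta=\sum_{j=0}^qM_j\,\mathbb E_x\Delta_j(x),\qquad M_0=1 .$$
The law $\mathcal P_0$ does not depend on $u$.

Fix a history, and let $\Delta_B$ be the true batch average. Its variance is at most $CG^2/B$. Lemma A and (14) bound its bias relative to $\bar\Delta$. Together they give
$$\mathbb E_u\mathbb E|\Delta_B-\bar\Delta|^2\le CG^2\big(B^{-1}+\mathrm e^{-\omega^2/8}\big),$$
with $C$ depending only on $q$.

By convexity of relative entropy, the divergence of the next observation under $\mathcal P_0$ from that under $\mathcal P_u$ is at most $\mathbb E|\Delta_B-\bar\Delta|^2/(2\nu^2)$. In the chain rule for $\mathrm{KL}(\mathcal P_0\|\mathcal P_u)$, histories are drawn from $\mathcal P_0$ and are therefore independent of $u$. Summing over the $N$ steps and applying Pinsker's inequality gives
$$\mathbb E_u\,\mathrm{TV}(\mathcal P_0,\mathcal P_u)\le\delta_N .$$

It remains to bound both events under $\mathcal P_0$, where the predictor and the weights are independent of $u$. For any nonzero square-integrable predictor,
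$$\epsilon_0-\epsilon_g=\mathbb E[y\hat y]-\tfrac12\mathbb E[\hat y^2]\le\frac{\mathbb E[y\hat y]^2}{2\,\mathbb E[\hat y^2]} .$$
All other predictors have $\epsilon_g\ge\epsilon_0$. By (14), the right side has mean at most $4\mathrm e^{-\omega^2/8}$ over $u$. Markov's inequality gives the first claim. The cap bound and a union bound over the $K(N+1)$ weight vectors give the second. ∎
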